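\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}
\title{Limit Laws and Optimal Probabilities for Biweighted Poisson Subsampling in Pairwise Optimization over All Labelings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Biweighted Poisson subsampling (BIPS) replaces a pairwise objective on $n$ observations by a weighted objective on about $r$ of them. We find the limit law of the BIPS minimum when every observation freely receives one of $q$ labels, as in clustering, Max-Cut and trimming. The data are i.i.d., the loss and $q$ are fixed, $r/n\to0$, and the sampling probabilities are of order $r/n$. The loss needs only a second moment, and a global parameter is allowed under standard entropy and continuity conditions. We assume no convexity, margin condition or uniqueness. Firstly, when the loss is a function of the two observations and their labels, the $\sqrt r$-scaled error converges to the minimum of a Gaussian process over the population minimizers. Secondly, when the minimizers share one influence function, we derive the sampling probabilities that are optimal for estimating the minimal risk, with a matching lower bound for regular estimators based on the subsample. Thirdly, independent noise on the pairs adds a spin-glass term to the expansion, and we determine exactly when it vanishes. We do not prove that this term converges. As a consequence we obtain a second-order expansion of the maximum cut of a random graph sampled from any graphon.
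\end{abstract}

\section{Introduction}

The theory of optimal subsampling proceeds in two steps. One finds the limit law of a weighted subsample estimator, and then chooses the probabilities that minimize its variance \citep{WZM}. \citet{LXZ} carried this out for convoluted rank regression (CRR), whose loss is pairwise. Their BIPS estimator weights each sampled pair by a product of inverse inclusion probabilities. They proposed the same estimator for other pairwise problems and left the choice of probabilities open. \citet{WHPZ} derived optimal sampling rules for finite-dimensional $U$-estimation in a related setting.

Many pairwise problems have one decision variable per observation. Clustering assigns a group to each observation \citep{Cle}, ranking into tiers assigns a tier, and trimming decides whether to keep it. Subsampling is especially attractive here, because the full problem has $q^n$ candidate solutions.

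For bounded losses and uniform sampling, the size of the error in the optimal value has a long history. \citet{GGR} proved that a sample of constant size approximates dense Max-Cut. \citet{AFKK} obtained an error of order $r^{-1/4}$, up to logarithms, for Boolean constraint satisfaction problems, and \citet{BCLSV} identified the first-order limit in terms of graphons. The optimal order $r^{-1/2}$ was recently obtained for Max-Cut \citep{BK,He} and for fixed arity and alphabet \citep{BW}. Product inverse-probability weights were used for Max-Cut by \citet{BDV}. These results bound the error. Confidence intervals and optimal probabilities require its distribution.

Finer asymptotics are known in other settings. The minimum over a Donsker class of parameters has as its limit the minimum of a Gaussian process \citep{Sha}, and $U$-process theory extends this to pairwise losses \citep{NP}. For graphon-based random graphs, the fluctuations of subgraph counts are understood \citep{BCJ}. Spin-glass corrections to extremal cuts were found by \citet{DMS} and \citet{Sen} for sparse random graphs of large degree.

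A general labeling problem presents three difficulties. (i) There are $q^r$ labelings of the subsample, so the usual entropy conditions fail. (ii) A positive fraction of the population may be indifferent between labels. The minimizers can then form an infinite-dimensional set, and there is no Taylor expansion around them. (iii) The worst-case bounds above allow overfitting of the same order as the sampling fluctuation, so they cannot separate the two.

Our contributions are as follows. They concern i.i.d.\ data, a fixed square-integrable loss and a fixed number of labels, under conditions (A1)--(A3) below.
\begin{itemize}
\item Firstly, we obtain the limit law of the BIPS minimum for losses without pair-level noise (Theorem~\ref{th:limit}). At scale $r^{-1/2}$, searching all $q^r$ labelings gains nothing over searching the population minimizers.
\item Secondly, when the minimizers share one influence function, we find the optimal probabilities and the smallest variance attainable by a regular estimator based on the subsample (Theorem~\ref{th:opt}). This answers the question of \citet{LXZ} for the criterion of estimating the minimal risk. Their criterion for CRR was the variance of the coefficient estimator, which we do not treat.
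\item Thirdly, we give the expansion under pair-level noise, with a necessary and sufficient condition for its extra term to vanish (Theorem~\ref{th:noise}). It applies to Max-Cut for every graphon (Corollary~\ref{cor:cut}).
\end{itemize}
The main step turns any sample labeling into a population rule that is a best response to the midpoint of the two. This bounds the gain from overfitting by a single empirical-process term, which we then localize at the set of minimizers.

\section{Methodology}

\subsection{Preliminaries}

Let $V_1,\dots,V_n$ be i.i.d.\ with law $P$ on a standard Borel space $\cV$. We take $P$ to be nonatomic, which can be arranged by appending an independent uniform coordinate. Let $U_{ij}=U_{ji}$, $i<j$, be independent uniform variables, independent of the $V_i$. For labels $a,b\in[q]=\{1,\dots,q\}$ and a parameter $\theta\in\Theta$, the pair $(i,j)$ incurs the loss
\[
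\ell_{ij}(\theta,a,b)=\ell_\theta(V_i,a;V_j,b;U_{ij}),
\]
where $\ell_\theta$ is unchanged by swapping $(v,a)$ and $(v',b)$. The set $\Theta$ may be a single point. We call the loss \emph{exact} if it does not depend on $U_{ij}$, which is the setting of \citet{LXZ}. The full problem is to minimize
\[
Q_{n,\rm full}(\theta,s)=\frac1{n(n-1)}\sum_{i\ne j}\ell_{ij}(\theta,s_i,s_j)
\qquad\text{over }\theta\in\Theta,\ s\in[q]^n .
\]
For example, clustering with a dissimilarity $D$ uses $D(V_i,V_j)I(a=b)$. A trimmed CRR with convoluted loss $L_h$ uses
\[
I(a=b=1)L_h\{Y_i-Y_j-(X_i-X_j)^\top\theta\}+\lambda\{I(a=2)+I(b=2)\}.
\]

Let $K_\theta(v,a;v',b)=\int_0^1\ell_\theta(v,a;v',b;u)\,du$ be the mean loss, and let $\epsilon_\theta=\ell_\theta-K_\theta$ be the noise. A \emph{rule} is a measurable map $f$ from $\cV$ to the probability vectors on $[q]$, and $\cF$ denotes the set of rules. The population risk is
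\[
Q(\theta,f)=\E\sum_{a,b}f_a(V)f_b(V')K_\theta(V,a;V',b),
\]
where $V,V'$ are independent with law $P$. Write $Q^*$ for its minimum and $\cO\subset\Theta\times\cF$ for the set of minimizers. Under (A1) and (A2), $\cO$ is nonempty and compact when $\cF$ carries the weak topology. For $o=(\theta,f)$ define
\begin{equation}\label{eq:g}
g_o(v)=\min_{a\in[q]}\E\sum_bf_b(V')K_\theta(v,a;V',b).
\end{equation}
This is the cost of an observation $v$ that chooses its best label against the population. If $o\in\cO$, first-order optimality shows that $f(V)$ almost surely charges only minimizing labels in \eqref{eq:g}. Hence $\E g_o(V)=Q^*$.

\subsection{Biweighted Poisson Subsampling for Labeling Problems}

Let $\varpi>0$ satisfy $\E\varpi(V)=1$, and put $\pi_i=r\varpi(V_i)/n$. Draw independent $\delta_i\sim\mathrm{Bernoulli}(\pi_i)$ and set $W_i=\delta_i/\pi_i$. The subsample size $N=\sum_i\delta_i$ has mean $r$. For a constant $c$, define
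\begin{equation}\label{eq:bips}
\widetilde Q(\theta,s)=c+\frac1{n(n-1)}\sum_{i\ne j}W_iW_j\{\ell_{ij}(\theta,s_i,s_j)-c\},
\qquad \widehat Q=\inf_{\theta,s}\widetilde Q(\theta,s).
\end{equation}
Only sampled observations enter. The choice $c=0$ gives the multiplicatively weighted objective of \citet{LXZ}. Changing $c$ leaves the minimizers unchanged but affects the variance of $\widehat Q$.

Let $(\widehat\theta,\widehat s)$ attain the infimum to within $1/r$. We estimate the variance by
\begin{equation}\label{eq:var}
\widehat\sigma^2=\frac{4r}{n^2}\sum_iW_i^2
\Big[\min_a\frac1n\sum_{j\ne i}W_j\{\ell_{ij}(\widehat\theta,a,\widehat s_j)-c\}\Big]^2 .
\end{equation}

\section{Theoretical Properties}

The law $P$, the loss, $q$, $\varpi$ and $c$ do not change with $n$. As usual, suprema are assumed measurable. We use the following conditions.
\begin{itemize}
\item[(A1)] $|\ell_\theta(v,a;v',b;u)|\le F(v,v',u)$ for a function $F$ with $\E F(V,V',U)^2<\infty$.
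\item[(A2)] $(\Theta,d)$ is a compact metric space, and for all $a,b$:
(i) there are constants $A_1,A_2$ such that $\{\ell_\theta(\cdot,a;\cdot,b;\cdot):\theta\in\Theta\}$ is covered by $(A_1/\eta)^{A_2}$ balls of radius $\eta\|F\|_{L_2(R)}$ in $L_2(R)$, for every finitely supported law $R$ and every $\eta\in(0,1]$;
(ii) for almost every $v$, the map $\theta\mapsto\ell_\theta(v,a;V',b;U)$ is continuous in $L_2$.
\item[(A3)] $\varpi$ is bounded and bounded away from zero, $r\to\infty$ and $r/n\to0$.
\end{itemize}
Condition (A2) restricts only the global parameter and is vacuous when $\Theta$ is finite. It holds for losses that are Lipschitz on a compact subset of $\mathbb R^p$ with a square-integrable constant. It also holds for the $0$--$1$ ranking loss of unit-norm linear rules when the covariates have a density. No condition is placed on the labelings.

\subsection{Theoretical Properties for Exact Losses}

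For $o\in\cO$ put
\[
\xi_n(o)=\sqrt r\Big[\frac1n\sum_{i=1}^nW_i\{g_o(V_i)-c\}-(Q^*-c)\Big].
\]
Let $\xi$ be the centered Gaussian process on $\cO$ with covariance $\E\{(g_o-c)(g_{o'}-c)/\varpi\}$. The proof shows that $\xi$ has continuous paths and is the weak limit of $\xi_n$. We say that the minimizers have a \emph{common cost} $g$ if $g_o=g$ almost surely for every $o\in\cO$. Their influence function is then $2(g-Q^*)$. This holds, for instance, when the minimizer is unique up to permutations of the labels that preserve the loss.

\begin{theorem}\label{th:limit}
Suppose that (A1)--(A3) hold and the loss is exact. Then:

(i) (limit law)
\[
\sqrt r(\widehat Q-Q^*)=2\inf_{o\in\cO}\xi_n(o)+o_p(1)\dto2\min_{o\in\cO}\xi(o);
\]

(ii) (excess risk) $\min_{f\in\cF}Q(\widehat\theta,f)-Q^*=o_p(r^{-1/2})$;

(iii) (asymptotic normality) if the minimizers have a common cost $g$, then
\[
\sqrt r(\widehat Q-Q^*)\dto\mathcal N\{0,\sigma^2(\varpi,c)\},\qquad
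\sigma^2(\varpi,c)=4\,\E\frac{\{g(V)-c\}^2}{\varpi(V)},
\]
and $\widehat\sigma^2\to\sigma^2(\varpi,c)$ in probability.

In $\widehat Q-Q^*$, one may replace $Q^*$ by the full-sample minimum $\inf Q_{n,\rm full}$.
\end{theorem}

For $q=1$ this follows from the classical results cited in the introduction. For $q\ge2$ it says that $r$ additional free labels leave the form of the limit unchanged, even when every observation is indifferent between them.

\begin{theorem}\label{th:opt}
Suppose that (A1) and (A2) hold and the minimizers have a common cost $g$. Let $c^*$ be a median of $g(V)$, and put $\sigma_*^2=4\{\E|g(V)-c^*|\}^2$.

(i) The infimum of $\sigma^2(\varpi,c)$ over $c$ and over designs satisfying (A3) is $\sigma_*^2$. If $|g-c^*|$ is bounded and bounded away from zero, it is attained by $c=c^*$ and
\begin{equation}\label{eq:opt}
\pi_i^{\rm opt}=\frac rn\cdot\frac{|g(V_i)-c^*|}{\E|g(V)-c^*|}.
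\end{equation}
In general it is approached by $c=c^*$ and $\varpi\propto\min(|g-c^*|,B)+1/B$ as $B\to\infty$.

(ii) Fix any design satisfying (A3). Consider an estimator of $Q^*$ that uses only the subsample and is regular at rate $\sqrt r$ along the submodels $(1+uh/\sqrt r)\,dP$, with $h$ bounded and centered. Its limit law has variance at least $\sigma_*^2$.
\end{theorem}

Thus one should sample the observations whose cost is far from the median cost, on either side.

\subsection{Theoretical Properties for Noisy Losses}

Pair-level noise occurs in paired comparisons and in networks. Labels that are equally good for the population can now be chosen to fit the noise.

To measure this gain, fix an integer $N$ and let $V_1,\dots,V_N$ be i.i.d.\ with law $\varpi\,dP$. Call a random labeling $s$ \emph{$f$-admissible} if the pairs $(V_i,s_i)$ are i.i.d.\ and $s_i$ has law $f(V_i)$ given $V_i$. Its dependence on the $U_{ij}$ is unrestricted. For $o=(\theta,f)$ define the nonrandom number
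\begin{equation}\label{eq:b}
b_N(o)=\sup_{s\ f\text{-admissible}}\E\Big\{-N^{-3/2}\sum_{i\ne j}
\frac{\epsilon_\theta(V_i,s_i;V_j,s_j;U_{ij})}{\varpi(V_i)\varpi(V_j)}\Big\}\ \ge0 .
\end{equation}
This is the normalized ground-state energy of a spin glass whose couplings are the noise and whose spin marginals are prescribed by $f$. Also let
\[
\tau(o)=\E\operatorname{Var}\{\epsilon_\theta(V,A;V',B;U)\mid V,V',U\},
\]
where $A\sim f(V)$ and $B\sim f(V')$ are drawn independently.

\begin{theorem}\label{th:noise}
Suppose that (A1)--(A3) hold. Then:

(i) (expansion) with $N$ the realized subsample size,
\[
\sqrt r(\widehat Q-Q^*)=\inf_{o\in\cO}\{2\xi_n(o)-b_N(o)\}+o_p(1),
\]
and Theorem~\ref{th:limit}(ii) remains valid;

(ii) (dichotomy) $b_N(o)$ is bounded uniformly in $N$ and $o$. If $\tau(o)=0$, then $b_N(o)=0$ for all $N$. If $\tau(o)>0$, then $\liminf_{N\to\infty}b_N(o)>0$;

(iii) (asymptotic normality) if the minimizers have a common cost, then
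\[
\sqrt r(\widehat Q-Q^*)+\sup_{o\in\cO}b_N(o)\dto\mathcal N\{0,\sigma^2(\varpi,c)\}.
\]
The term $\sup_ob_N(o)$ can be dropped if and only if $\tau(o)=0$ for every $o\in\cO$.
\end{theorem}

The sampling fluctuation and the fit to the noise therefore add, and they interact only through the choice of a population minimizer.

The same expansion holds for an i.i.d.\ sample of fixed size (Theorem~\ref{th:iid}). Let $w:\cV^2\to[0,1]$ be symmetric and measurable, and let $\mathcal G_N$ be the graph joining $i$ and $j$ when $U_{ij}\le w(V_i,V_j)$. Take $q=2$, $\varpi\equiv1$ and $\ell=-\frac12I\{u\le w(v,v')\}I(a\ne b)$. Write $\G_Nh=N^{-1/2}\sum_{i\le N}\{h(V_i)-\E h(V)\}$.

\begin{corollary}\label{cor:cut}
For every graphon $w$,
\[
\operatorname{MaxCut}(\mathcal G_N)=-N^2Q^*+N^{3/2}\sup_{f\in\cO}\{b_N(f)-2\G_Ng_f\}+o_p(N^{3/2}).
\]
Here $b_N(f)\to0$ if and only if, with probability one, $w(V,V')\in\{0,1\}$ or $f(V)$ is a point mass.
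\end{corollary}

For constant $w\in(0,1)$ only the spin-glass term remains, as in \citet{DMS}. For $w(v,v')=x(v)x(v')$ with nonconstant $0<x<1$, both terms are present. In that case $f\equiv(1/2,1/2)$ is optimal and the common cost is $g(v)=-x(v)\E x(V)/4$.

\section{Practical Implementation}

The probabilities \eqref{eq:opt} depend on the unknown $g$. For an exact loss they can be estimated from a pilot sample. As in \citet{LXZ}, we mix them with uniform probabilities, using a weight $\varrho\in(0,1)$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \emph{Pilot.} Set aside $r_0$ observations and minimize their unweighted objective to within $1/r_0$, obtaining $(\theta^0,s^0)$. Put
\[
\widehat g(v)=\min_a r_0^{-1}\sum_{j\in\text{pilot}:\,V_j\ne v}K_{\theta^0}(v,a;V_j,s^0_j).
\]
Let $\widehat c$ be a pilot median of $\widehat g$, and let $\widehat\Psi$ be the pilot mean of $|\widehat g-\widehat c|$.
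\item \emph{Subsampling.} Sample each of the $n$ remaining observations with probability $r\widehat\varpi(V_i)/n$, where $\widehat\varpi=(1-\varrho)|\widehat g-\widehat c|/\widehat\Psi+\varrho$. Use $\widehat\varpi\equiv1$ if $\widehat\Psi=0$.
\item \emph{Estimation.} Compute \eqref{eq:bips} and \eqref{eq:var} with $c=\widehat c$.
\end{enumerate}

\begin{proposition}\label{pr:pilot}
Suppose that the loss is exact and bounded, (A1) and (A2) hold, and the minimizers have a common cost that is not almost surely constant. Given the pilot, as $r\to\infty$ with $r/n\to0$,
\[
\sqrt r(\widehat Q-Q^*)/\widehat\sigma\dto\mathcal N(0,1),\qquad
\widehat\sigma^2\stackrel p\to\sigma^2(\widehat\varpi,\widehat c).
\]
As $r_0\to\infty$, we have $\int\widehat\varpi\,dP=1+o_p(1)$ and $\sigma^2(\widehat\varpi,\widehat c)\le\sigma_*^2/(1-\varrho)+o_p(1)$.
\end{proposition}

\section{Discussion}

For a fixed square-integrable loss, the BIPS minimum over all labelings obeys the same limit law as a minimum over the population solutions. A further term arises exactly when pair-level noise distinguishes labels that an optimal rule mixes.

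Several questions remain. (i) We have not shown that $b_N(o)$ converges when $\tau(o)>0$. That question includes the ground-state energies of nonconvex multi-species spin glasses. (ii) The results hold for each fixed loss and fixed $q$. They are not uniform over losses, and they do not cover minimization over all orderings. (iii) The subsample problem can itself be NP-hard, and our results concern its minimum. (iv) Theorem~\ref{th:opt}(ii) does not cover estimators that also use information on the unsampled observations.

\appendix
\section{Proofs}

\subsection{A theorem for samples of fixed size}

Until Section~\ref{sec:main}, $N$ is nonrandom, $V_1,\dots,V_N$ are i.i.d.\ from $P$ with empirical law $P_N$, and $\varpi\equiv1$. Conditions (A1) and (A2) are in force. Constants $C$ do not depend on $N$.

For a kernel $K$ and signed measures $\mu,\nu$ on $\cV\times[q]$, write $K\mu(v,a)=\int K(v,a;\cdot)\,d\mu$ and $\ip\nu\phi=\int\phi\,d\nu$. Since $P$ is nonatomic, we may set $K_\theta=0$ when $v=v'$. A labeling gives the measure $\mu_s=N^{-1}\sum_i\delta_{(V_i,s_i)}$, and a rule gives the measure $fP(dv,a)=f_a(v)P(dv)$. Put $Q_N(\theta,s)=N^{-2}\sum_{i\ne j}\ell_{ij}(\theta,s_i,s_j)$. Then $\sqrt N(Q_N-Q^*)=S_N-H_N$, where
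\[
S_N(\theta,s)=\sqrt N(\ip{\mu_s}{K_\theta\mu_s}-Q^*),\qquad
H_N(\theta,s)=-N^{-3/2}\sum_{i\ne j}\epsilon_\theta(V_i,s_i;V_j,s_j;U_{ij}).
\]

Let $E_1,E_2,\dots$ enumerate a countable algebra that generates the $\sigma$-field of $\cV$. Define
\[
J(v,a;v',b)=I(a=b)\sum_k2^{-k}I(v,v'\in E_k),\qquad \|\mu\|^2=\ip\mu{J\mu}.
\]
The set of all probability measures is totally bounded for $\|\cdot\|$. The set $\cF$ is weakly compact in $L_2(P)^q$, and $\|(f-f')P\|$ metrizes its weak topology. A \emph{step kernel} depends on $v,v'$ only through a finite partition from the algebra. Step kernels are dense in $L_2(P\otimes P)$, and $\theta\mapsto K_\theta$ is continuous there. Hence $Q$ is continuous on $\Theta\times\cF$.

\begin{theorem}\label{th:iid}
As $N\to\infty$,
\begin{equation}\label{eq:iid}
\sqrt N(\inf Q_N-Q^*)=\inf_{o\in\cO}\{2\G_Ng_o-b_N(o)\}+o_p(1),
\end{equation}
and $(\G_Ng_o)_{o\in\cO}$ converges weakly to a Gaussian process with continuous paths. Suppose $Q_N(\widehat\theta,\widehat s)\le\inf Q_N+o_p(N^{-1/2})$, and put $\widehat g=\min_aK_{\widehat\theta}\mu_{\widehat s}(\cdot,a)$. Then, for some random $\widehat o\in\cO$,
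\begin{equation}\label{eq:extra}
\min_fQ(\widehat\theta,f)-Q^*=o_p(N^{-1/2}),\qquad
P_N(\widehat g-g_{\widehat o})^2+P|\widehat g-g_{\widehat o}|=o_p(1).
\end{equation}
\end{theorem}

We first record two consequences of (A2). Let $V_0$ be a further observation, and let $\gamma$ with any subscripts denote independent standard normal variables. Fix $a,b$ and put $D_j=\ell_{0j}(\theta,a,b)-\ell_{0j}(\theta',a,b)$. Then
\begin{equation}\label{eq:mod}
\E\sup_{d(\theta,\theta')\le\delta}\frac1N\sum_{j=1}^ND_j^2
\qquad\text{and}\qquad
\E\sup_{d(\theta,\theta')\le\delta}\Big|\frac1{\sqrt N}\sum_{j=1}^N\gamma_jD_j\Big|
\end{equation}
are bounded and \emph{negligible}. By this we mean that their upper limits in $N$ tend to zero as $\delta\to0$.

To see this, condition on $V_0$. The squared differences form a Glivenko--Cantelli class, so (A2)(ii) and compactness handle the first quantity. Dudley's entropy bound then handles the second, as in the proof of Theorem 2.5.2 of \citet{VW}. The two conditional expectations are at most $C\E(F^2\mid V_0)$ and $C\E(F^2\mid V_0)^{1/2}$, so dominated convergence removes the conditioning. By Jensen's inequality the same statements hold with $K_\theta$ in place of $\ell_\theta$.

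\subsection{From sample labelings to population rules}

Let $T$ be the random set of triples $t=(\theta,\mu,\nu)$ in which $\mu,\nu$ are probability measures whose $\cV$-marginals are at most $P+P_N$. Define
\[
\phi_t=\tfrac12K_\theta(\nu+\mu)+\tfrac12J(\nu-\mu),\qquad g_t(v)=\min_a\phi_t(v,a),
\]
and $d(t,t')=d(\theta,\theta')+\|\mu-\mu'\|+\|\nu-\nu'\|$. We identify $o=(\theta,f)$ with $(\theta,fP,fP)$, which agrees with \eqref{eq:g}.

\begin{lemma}\label{le:mid}
For every $\theta$ and $s$ there is a rule $f$ such that, with $t=(\theta,\mu_s,fP)$,
\[
S_N(\theta,s)\ge2\G_Ng_t+\sqrt N\{Q(\theta,f)-Q^*\}+\sqrt N\|fP-\mu_s\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_s$. Choose $\nu=fP$ to minimize
\[
\ip{\nu+\mu}{K_\theta(\nu+\mu)}+\|\nu-\mu\|^2,
\]
which is a continuous function on the compact convex set $\cF$. Its derivative towards another rule $f'$ is $4\ip{f'P-\nu}{\phi_t}$ and must be nonnegative. Taking $f'(v)$ to be a point mass at a minimizer of $\phi_t(v,\cdot)$ gives $\ip\nu{\phi_t}=Pg_t$. Also $\ip\mu{\phi_t}\ge P_Ng_t$. By symmetry of the kernels,
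\[
Q(\theta,f)-\ip\mu{K_\theta\mu}+\|\nu-\mu\|^2=2\ip{\nu-\mu}{\phi_t}\le2(P-P_N)g_t .\qedhere
\]
\end{proof}

The function $g_t$ depends on the whole sample. To localize it we use a Gaussian comparison of the kind that underlies the permanence of the Donsker property under Lipschitz maps \citep[Section 2.10]{VW}. For a process $X$ write $\omega_X(\delta)=\E\sup_{d(t,t')\le\delta}|X_t-X_{t'}|$.

\begin{lemma}\label{le:gauss}
Let $X,Y$ be centered Gaussian processes with $\|X_t-X_{t'}\|_2\le\|Y_t-Y_{t'}\|_2$. If the index set is a union of $M_0$ sets of $d$-diameter at most $\delta_0$, then, for a universal $C$,
\[
\omega_X(\delta)\le C\{\omega_Y(\delta_0)+\omega_Y(\delta)\sqrt{\log2M_0}\}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\sup_{d(t,t')\le\delta}\|Y_t-Y_{t'}\|_2$, so that $\kappa\le\sqrt{\pi/2}\,\omega_Y(\delta)$. We may assume $\kappa>0$. By Sudakov's inequality, each of the $M_0$ sets has a $\kappa$-net in the metric of $Y$ whose cardinality has logarithm at most $C\omega_Y(\delta_0)^2/\kappa^2$. The total number $M_1$ of net points thus satisfies
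\[
\kappa\sqrt{\log2M_1}\le C\omega_Y(\delta_0)+\kappa\sqrt{\log2M_0}.
\]
Assign each $t$ to a net point $\bar t$ of its own set within distance $\kappa$. For a fixed net point, the supremum of $|X_t-X_{\bar t}|$ over the assigned $t$ has mean at most $2\omega_Y(\delta_0)$, by the Sudakov--Fernique inequality. It is $\kappa$-sub-Gaussian about its mean. Hence
\[
\E\sup_t|X_t-X_{\bar t}|\le2\omega_Y(\delta_0)+\kappa\sqrt{2\log M_1}.
\]
If $d(t,t')\le\delta$, then $\|X_{\bar t}-X_{\bar t'}\|_2\le3\kappa$. The expected maximum over these pairs of net points is at most $C\kappa\sqrt{\log2M_1}$. Adding the bounds proves the claim.
\end{proof}

\begin{lemma}\label{le:equi}
Let $\Delta_N(\delta)$ be the supremum of
\[
|\G_N(g_t-g_{t'})|+\{P_N(g_t-g_{t'})^2\}^{1/2}+P|g_t-g_{t'}|
\]
over $t,t'\in T$ with $d(t,t')\le\delta$. Then $\E\Delta_N(\delta)$ is bounded and negligible.
\end{lemma}

\begin{proof}
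\emph{Step 1: symmetrization.} We enlarge the random class using a second sample, a known device for data-dependent classes \citep{FGKLMS}. Let $V_1',\dots,V_N'$ be an independent sample with empirical law $P_N'$. Let $\mathcal M$ be the set of probability measures with $\cV$-marginal at most $\Lambda=P+P_N+P_N'$. The set $T'=\Theta\times\mathcal M^2$ contains $T$ and is unchanged by swapping any $V_j$ with $V_j'$.

Given both samples, define on $T'$
\[
X_t=N^{-1/2}\sum_j\gamma_jg_t(V_j),\qquad Y_t=\ip\Gamma{\phi_t},\qquad
\Gamma=N^{-1/2}\sum_{j,a}\gamma_{ja}\delta_{(V_j,a)}.
\]
For $t,t'\in T$, the function $h=g_t-g_{t'}$ does not depend on the second sample, so $Ph$ is the conditional mean of $P_N'h$. Apply Jensen's inequality, enlarge $T$ to $T'$, and insert random signs by swapping. Bounding the signs by Gaussian multipliers gives $\E\sup|\G_Nh|\le C\E\omega_X(\delta)$.

The minimum of $q$ numbers is $1$-Lipschitz in the Euclidean norm. Hence, for $d(t,t')\le\delta$,
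\[
(P_Nh^2)^{1/2}=\|X_t-X_{t'}\|_2\le\|Y_t-Y_{t'}\|_2\le\sqrt{\pi/2}\,\omega_Y(\delta).
\]
By symmetry of the two samples, $\E\sup(P_N'h^2)^{1/2}\le C\E\omega_Y(\delta)$ as well. By Jensen's inequality this also bounds $\E\sup_TP|h|$.

\emph{Step 2: the linear process.} Let $\mathcal K$ be a class of symmetric kernels that vanish when $v=v'$. Then
\begin{align}
\E\sup_{K\in\mathcal K,\,\mu\in\mathcal M}|\ip\Gamma{K\mu}|
&\le\E\int\sup_{K\in\mathcal K}\max_b|K\Gamma(v,b)|\,\Lambda(dv)\notag\\
&\le3\sum_{a,b}\E\sup_{K\in\mathcal K}\Big|N^{-1/2}\sum_j\gamma_jK(V_0,b;V_j,a)\Big|.\label{eq:lin}
\end{align}
When $v=V_i$ the $i$th summand is absent, and omitting a centered independent summand can only reduce the expected supremum. For a single kernel the right side is at most $C\|K\|_{L_2}$. A bounded diagonal adds $O(N^{-1/2})$.

Fix $\theta$ and approximate $K_\theta$ in $L_2$ by a symmetric step kernel $K'$. The quantity $\ip\Gamma{K'(\mu-\mu')}$ involves finitely many sets of the algebra, so its absolute value is at most $C_{K'}\|\Gamma\|\,\|\mu-\mu'\|$. Also $\E\|\Gamma\|^2\le q$. Applying \eqref{eq:lin} to $K_\theta-K'$ gives
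\begin{equation}\label{eq:fixed}
\limsup_N\E\sup_{\|\mu-\mu'\|\le\delta}|\ip\Gamma{K_\theta(\mu-\mu')}|
\le C\|K_\theta-K'\|_{L_2}+C_{K'}\sqrt q\,\delta .
\end{equation}
So the expectation in \eqref{eq:fixed} is negligible for each $\theta$.

By \eqref{eq:lin} and \eqref{eq:mod}, we can replace $\theta$ and $\theta'$ by a common point of a fine finite net of $\Theta$, at an arbitrarily small cost. Then \eqref{eq:fixed} applies at each of the finitely many net points. Finally, $|\ip\Gamma{J(\mu-\mu')}|\le\|\Gamma\|\,\|\mu-\mu'\|$. Hence $\E\omega_Y(\delta)$ is negligible. The same bounds show that it is bounded.

\emph{Step 3: comparison.} The set $T'$ splits into $M_0(\delta_0)$ sets of diameter at most $\delta_0$, where $M_0$ depends on neither $N$ nor the samples. Apply Lemma~\ref{le:gauss} given the samples and take expectations. This shows that $\E\omega_X(\delta)$ is bounded. Letting $N\to\infty$, then $\delta\to0$, then $\delta_0\to0$ shows that it is negligible.
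\end{proof}

The diameter of $T$ is bounded, and $\G_Ng_o=O_p(1)$ for a fixed $o$. Hence Lemma~\ref{le:equi} gives $\sup_{t\in T}|\G_Ng_t|=O_p(1)$. Together with the multivariate central limit theorem, it also gives the weak convergence claimed in Theorem~\ref{th:iid}.

\subsection{The noise}

This section is not needed for exact losses, where $H_N=b_N=0$. Put
\[
\Omega_N(\delta)=\sup_{d(\theta,\theta')\le\delta}\max_s|H_N(\theta,s)-H_N(\theta',s)|.
\]
Given the $V_i$, the unordered pairs are independent, so we may symmetrize with multipliers $\gamma_{ij}$. For a fixed $s$, Dudley's bound shows that the supremum over $\theta,\theta'$ contributes $O(N^{-1/2})$ in expectation. By Gaussian concentration, the maximum over the $q^N$ labelings adds at most
\[
C\,\E\Big[N^{-2}\sum_i\sup_{d(\theta,\theta')\le\delta}\sum_{j\ne i}\sum_{a,b}
\{\ell_{ij}(\theta,a,b)-\ell_{ij}(\theta',a,b)\}^2\Big]^{1/2}.
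\]
Thus $\E\Omega_N(\delta)$ is negligible by \eqref{eq:mod}. The same argument without differences gives
\begin{equation}\label{eq:Hbound}
\E\sup_{\theta,s}|H_N(\theta,s)|\le C.
\end{equation}

Write $R_N\preceq\eta$ if $\E(R_N-\eta)_+\to0$.

\begin{lemma}\label{le:noise}
For every $o=(\theta,f)$ and $\eta>0$ there are a constant $C_o$ and random variables $R_N\preceq\eta$ such that:

(a) $H_N(\theta,s)\le b_N(o)+R_N+C_o\|\mu_s-fP\|^{1/2}$ for all labelings $s$;

(b) $H_N(\theta,s)\ge b_N(o)-R_N$ for some $f$-admissible $s$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to finitely many types.} Let $e$ be any symmetric noise kernel, centered in $u$, with $\bar e=\max_{a,b}|e|\in L_2$. Let $H^e$ be the corresponding normalized sum. Symmetrization and a union bound give
\[
\E(\max_s|H^e(s)|\mid V_1,\dots,V_N)\le C\Big\{N^{-2}\sum_{i\ne j}\E(\bar e_{ij}^2\mid V_i,V_j)\Big\}^{1/2},
\]
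where $C$ depends only on $q$. By the Efron--Stein inequality in the $U_{ij}$, the conditional variance has mean $O(1/N)$. The law of large numbers for $U$-statistics then gives $\max_s|H^e(s)|\preceq C\|\bar e\|_{L_2}$.

Condition $\epsilon_\theta$ on $u$ and on the cells of $v,v'$ in a fine partition from the algebra, then truncate and recenter. We obtain a bounded symmetric noise kernel $\epsilon'$, depending on $v,v'$ only through their cells, whose sum $H'$ satisfies
\begin{equation}\label{eq:approx}
\max_s|H_N(\theta,s)-H'(s)|\preceq\eta .
\end{equation}
If $s,s'$ differ in $k$ positions, then $H'(s)-H'(s')$ involves at most $kN$ unordered pairs. Hoeffding's inequality and a union bound over the $q^{2N}$ choices give, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:ham}
|H'(s)-H'(s')|\le C'(k/N)^{1/2}\quad\text{for all }s,s'.
\end{equation}
Here $C'$ depends only on $q$ and $\|\epsilon'\|_\infty$. The exceptional event contributes $o(1)$ to expectations, since $|H'|\le\sqrt N\|\epsilon'\|_\infty$. Refine the partition, keeping $\epsilon'$ fixed, until the cell average $\bar f$ of $f$ satisfies $C'(P\sum_a|f_a-\bar f_a|)^{1/2}\le\eta$.

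\emph{Step 2: an admissible near-maximizer.} For a labeling $s$, let $\mathsf n(s)$ be the table that counts observations by cell and label. Draw $s_i^\circ\sim\bar f(V_i)$ independently, and put $\mathsf n=\mathsf n(s^\circ)$. Let $s'$ maximize $H'$ among labelings with table $\mathsf n$, with ties broken uniformly, and put $H^*=H'(s')$.

Permutations of the indices within cells preserve the law of $H'$ and act transitively on these labelings. Hence, given the $V_i$ and $\mathsf n$, the labeling $s'$ is uniform among them. The same is true of $s^\circ$. Therefore $s'$ is $\bar f$-admissible.

Change each $s_i'$ independently, using a maximal coupling of $\bar f(V_i)$ and $f(V_i)$. This produces an $f$-admissible labeling $s''$. By \eqref{eq:approx}, \eqref{eq:ham} and the law of large numbers,
\begin{equation}\label{eq:low}
H^*-H_N(\theta,s'')\preceq2\eta .
\end{equation}

\emph{Step 3: concentration.} Given the $V_i$ and $\mathsf n$, the variance of $H^*$ is $O(1/N)$ by the Efron--Stein inequality. Its conditional mean is a function $m_N(\mathsf n)$ of the table alone.

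Take two tables $\mathsf n,\mathsf n'$, and order the observations so that their two cell sequences agree in as many positions as possible. Regard the cell as part of the label. A labeling for one table can then be turned into a labeling for the other by changing at most $2|\mathsf n-\mathsf n'|_1$ positions. Inequality \eqref{eq:ham}, applied to this larger but fixed label set, gives
\[
|m_N(\mathsf n)-m_N(\mathsf n')|\le C(|\mathsf n-\mathsf n'|_1/N)^{1/2}+o(1)
\]
uniformly. Since $\mathsf n/N$ converges to the table of $fP$, it follows that $\E|H^*-\E H^*|\to0$.

\emph{Step 4: conclusion.} Any $s$ can be given the table $\mathsf n$ by changing at most $|\mathsf n(s)-\mathsf n|_1$ labels. The $\ell_1$ distance from $\mathsf n(s)/N$ to the table of $fP$ is at most $C\|\mu_s-fP\|$. Thus \eqref{eq:approx}, \eqref{eq:ham} and Step 3 give
\begin{equation}\label{eq:up}
\max_s\{H_N(\theta,s)-C_o\|\mu_s-fP\|^{1/2}\}-\E H^*\preceq\eta .
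\end{equation}
Every $f$-admissible $s$ has $\E\|\mu_s-fP\|^2\le1/N$. Taking expectations in \eqref{eq:low} and \eqref{eq:up} yields
\[
\E H^*-2\eta-o(1)\le b_N(o)\le\E H^*+\eta+o(1).
\]
Substituting this into \eqref{eq:up} and \eqref{eq:low} proves (a) and (b) with $3\eta$ in place of $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:iid}}

Let $Z_N$ be the left side of \eqref{eq:iid}, and let $Z_N^\circ$ be the infimum on its right side. Fix $\eta,\delta>0$. Around each $o\in\cO$ take an open ball of radius $\delta_o\le\delta$ with $C_o\delta_o^{1/2}\le\eta$. Finitely many of these balls, with centers $o_k=(\theta_k,f_k)$, cover $\cO$. Put
\[
Z_N'=\min_k\{2\G_Ng_{o_k}-b_N(o_k)\}.
\]

\emph{Discretization.} Let $o=(\theta,f)$ lie in the $k$th ball. Apply Lemma~\ref{le:noise}(a) at $o_k$ to an $f$-admissible labeling and take expectations. Uniformly in $o$, this gives $b_N(o)\le b_N(o_k)+2\eta+\E\Omega_N(\delta)+o(1)$. Hence
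\begin{equation}\label{eq:z1}
Z_N^\circ\le Z_N'\le Z_N^\circ+2\eta+2\Delta_N(\delta)+\E\Omega_N(\delta)+o(1).
\end{equation}

\emph{Upper bound.} Take the labeling $s$ of Lemma~\ref{le:noise}(b) at $o_k$. It depends on the noise, but the pairs $(V_i,s_i)$ are i.i.d. So $\ip{\mu_s}{K_{\theta_k}\mu_s}$ is an ordinary $U$-statistic, up to the factor $1-1/N$. Its first projection is $K_{\theta_k}(f_kP)(V_i,s_i)$, which equals $g_{o_k}(V_i)$ almost surely by optimality of $o_k$. Hoeffding's decomposition gives $S_N(\theta_k,s)=2\G_Ng_{o_k}+o_p(1)$. As there are finitely many centers,
\begin{equation}\label{eq:z2}
Z_N\le Z_N'+\eta+o_p(1).
\end{equation}

\emph{Lower bound.} By \eqref{eq:z2} and \eqref{eq:Hbound}, $S_N(\widehat\theta,\widehat s)$ is bounded above in probability. Let $\widehat f$ and $\widehat t$ be given by Lemma~\ref{le:mid}. Since $\sup_T|\G_Ng_t|=O_p(1)$, that lemma shows
\[
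Q(\widehat\theta,\widehat f)-Q^*=o_p(1),\qquad\|\widehat fP-\mu_{\widehat s}\|=o_p(1).
\]
By compactness and continuity there is $\widehat o\in\cO$ with $d(\widehat t,\widehat o)=o_p(1)$. The triple $(\widehat\theta,\mu_{\widehat s},\mu_{\widehat s})$ is also within $o_p(1)$ of $\widehat o$. Lemma~\ref{le:equi} therefore gives the second part of \eqref{eq:extra}.

Choose $k$ so that $\widehat o$ lies in the $k$th ball. With probability tending to one, $d(\widehat t,o_k)\le2\delta$. Lemma~\ref{le:mid} and Lemma~\ref{le:noise}(a) then give
\begin{equation}\label{eq:z3}
Z_N\ge Z_N'+\sqrt N\{Q(\widehat\theta,\widehat f)-Q^*\}-2\eta-2\Delta_N(2\delta)-\Omega_N(2\delta)-o_p(1).
\end{equation}
Combine \eqref{eq:z1}--\eqref{eq:z3}, let $N\to\infty$, and then let $\eta,\delta\to0$. Since $Q(\widehat\theta,\widehat f)\ge Q^*$, we obtain both \eqref{eq:iid} and the first part of \eqref{eq:extra}. \qed

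\subsection{Proofs of the results in Sections 3 and 4}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{th:limit} and Theorem~\ref{th:noise}(i)]
The subsample size is $N\sim\mathrm{Binomial}(n,r/n)$. Given $N$, the sampled observations are i.i.d.\ with law $\varpi\,dP$. Under this law consider the loss $(\ell_\theta-c)/\{\varpi(v)\varpi(v')\}$. By (A3) it satisfies (A1) and (A2). Its risk is $Q-c$, its set of minimizers is $\cO$, its costs are $\tilde g_o=(g_o-c)/\varpi$, and its noise term is \eqref{eq:b}. Write $Q_N$ and $\G_N$ for its objective and empirical process. Then
\[
\widetilde Q-c=\frac n{n-1}\frac{N^2}{r^2}Q_N,\qquad
\xi_n(o)=\sqrt{N/r}\;\G_N\tilde g_o+(Q^*-c)\frac{N-r}{\sqrt r}.
\]
Apply Theorem~\ref{th:iid} given $N$, and use $N^2/r^2=1+2(N-r)/r+O_p(1/r)$. This gives the expansion in Theorem~\ref{th:noise}(i), and \eqref{eq:extra} gives the excess-risk statement. For exact losses $b_N=0$.

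The limit of $\G_N\tilde g_o$ given $N$ does not depend on $N$, and $(N-r)/\sqrt r\dto\mathcal N(0,1)$. So the two terms of $\xi_n$ are asymptotically independent. Their covariances add to $\E\{(g_o-c)(g_{o'}-c)/\varpi\}$. Hence $\xi_n$ converges weakly to $\xi$, and the continuous mapping theorem gives the limit laws.

For an exact loss, $\widehat\sigma^2=4(N/r)^3P_N\widehat g^{\,2}$, with $\widehat g$ computed for the transformed loss. It is consistent by \eqref{eq:extra}. Finally, Theorem~\ref{th:iid} for the full sample gives $\inf Q_{n,\rm full}-Q^*=O_p(n^{-1/2})=o_p(r^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noise}(ii), (iii) and Corollary~\ref{cor:cut}]
The transformation above preserves the condition $\tau(o)=0$, so we may take $\varpi\equiv1$. Boundedness follows from \eqref{eq:Hbound}.

If $\tau(o)=0$, then $\epsilon_\theta(V,a;V',b;U)$ is almost surely constant over $a,b$ in the supports of $f(V)$ and $f(V')$. Thus $H_N(\theta,s)$ is the same for all admissible $s$. Its mean is zero, as one sees by drawing $s$ independently of the noise.

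Suppose $\tau(o)>0$. By the Efron--Stein inequality in $(A,B)$ and symmetry, there are labels $a\ne a'$, a number $\kappa>0$ and a set $E$ with $P(E)>0$ such that, for $v\in E$, both $f_a(v)$ and $f_{a'}(v)$ are at least $\kappa$ and
\[
\varsigma(v)^2=\E\{\epsilon_\theta(v,a;V',B;U)-\epsilon_\theta(v,a';V',B;U)\}^2>0 .
\]
Construct $s_1,s_2,\dots$ in order. At step $i$, condition on $V_i$ and on everything used in the earlier steps. Put
\[
h_i(b)=\sum_{j<i}\epsilon_\theta(V_i,b;V_j,s_j;U_{ij}),\qquad D_i=h_i(a)-h_i(a').
\]
These variables are conditionally centered. If $V_i\notin E$, draw $s_i\sim f(V_i)$ independently. If $V_i\in E$, toss a coin with success probability $2\kappa$. On success, take $s_i=a'$ when $D_i$ is above its conditional median and $s_i=a$ when it is below, splitting ties so that each choice has probability $1/2$. On failure, draw $s_i$ independently from the remaining mass of $f(V_i)$.

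The conditional law of $s_i$ is $f(V_i)$, so $s$ is admissible. On $\{V_i\in E\}$, with all expectations conditional,
\[
\E\{-h_i(s_i)\}=\kappa\,\E|D_i-\operatorname{med}D_i|\ge\tfrac12\kappa\,\E|D_i| .
\]
Given only $V_i$, the variable $D_i$ is a sum of $i-1$ centered i.i.d.\ terms of variance $\varsigma(V_i)^2$. The central limit theorem and Fatou's lemma give $\liminf_ii^{-1/2}\E\{|D_i|I(V_i\in E)\}>0$. Since $H_N(\theta,s)=-2N^{-3/2}\sum_ih_i(s_i)$, we conclude that $\liminf_Nb_N(o)>0$.

Part (iii) follows from (i) and (ii). Corollary~\ref{cor:cut} is \eqref{eq:iid} together with (ii), because $I(A\ne B)$ is nonconstant exactly when $A$ or $B$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
(i) Since $\E\varpi=1$, the Cauchy--Schwarz inequality gives $\sigma^2(\varpi,c)\ge4(\E|g-c|)^2\ge\sigma_*^2$, with equality for \eqref{eq:opt}. For the truncated design the variance is at most
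\[
4(\E|g-c^*|+1/B)\{\E|g-c^*|+\E(g-c^*)^2/B\},
\]
which tends to $\sigma_*^2$.

(ii) Choose $h$ with $|h|\le1$, $\E h=0$ and $h=\operatorname{sign}(g-c^*)$ wherever $g\ne c^*$. This is possible because $c^*$ is a median. Under $(1+xh)\,dP$ the risk equals
\[
Q(\theta,f)+2x\ip{hfP}{K_\theta fP}+O(x^2),
\]
uniformly in $(\theta,f)$. The coefficient of $x$ is continuous on the compact set $\Theta\times\cF$ and equals $2\E(hg)$ on $\cO$. So the minimal risk has derivative $2\E(hg)=2\E|g-c^*|$ at $x=0$.

Take $x=u/\sqrt r$. The log-likelihood ratio of the subsample is
\[
\sum_i\delta_i\log\Big\{1+\frac{uh(V_i)}{\sqrt r}\Big\}+(n-N)\log\Big\{1-\frac{u\sqrt r\,\E(\varpi h)}{n-r}\Big\}.
\]
Since $r/n\to0$, it equals $u\zeta_n-\frac12u^2\E(\varpi h^2)+o_p(1)$, where
\[
\zeta_n=r^{-1/2}\Big\{\sum_i\delta_ih(V_i)-r\E(\varpi h)\Big\}\dto\mathcal N\{0,\E(\varpi h^2)\}.
\]
The submodel is thus locally asymptotically normal with information $\E(\varpi h^2)\le1$. If $\sigma_*=0$ there is nothing to prove. Otherwise the convolution theorem \citep[Theorem 3.11.2]{VW} shows that the limit law of a regular estimator has a normal factor of variance $4(\E|g-c^*|)^2/\E(\varpi h^2)\ge\sigma_*^2$.
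\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:pilot}]
Given the pilot, $\widehat\varpi$ is a fixed function that is bounded and at least $\varrho$. Apply Theorem~\ref{th:limit}(iii) with expected size $rP\widehat\varpi$ and design $\widehat\varpi/P\widehat\varpi$. The variance is positive because $g$ is not constant. This proves the first claim.

As $r_0\to\infty$, \eqref{eq:extra} shows that $\widehat g-g\to0$ in probability, both in $L_1(P)$ and in $L_1$ of the pilot's empirical law. So the pilot mean of $|\widehat g-c|$ converges to $\E|g-c|$, uniformly for bounded $c$. Hence $\widehat\Psi\to\E|g-c^*|$, and $\widehat c$ approaches the set of medians of $g$. This gives $P\widehat\varpi\to1$.

Along any subsequence on which these convergences hold and $\widehat c$ tends to a median $c^*$, bounded convergence gives
\[
\sigma^2(\widehat\varpi,\widehat c)\to
4\,\E\frac{(g-c^*)^2}{(1-\varrho)|g-c^*|/\E|g-c^*|+\varrho}\le\frac{\sigma_*^2}{1-\varrho}.\qedhere
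\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Alon et al.(2003)]{AFKK} Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003) Random sampling and approximation of MAX-CSPs. \textit{Journal of Computer and System Sciences}, \textbf{67}, 212--243.
\bibitem[Bei and Wu(2026)]{BW} Bei, X. and Wu, W. (2026) The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.
\bibitem[Bender and Krauthgamer(2026)]{BK} Bender, I. and Krauthgamer, R. (2026) Optimal sample complexity for Max-Cut. arXiv:2611.03205.
\bibitem[Bhaskara et al.(2018)]{BDV} Bhaskara, A., Daruki, S. and Venkatasubramanian, S. (2018) Sublinear algorithms for MAXCUT and correlation clustering. arXiv:1802.06992.
\bibitem[Bhattacharya et al.(2023)]{BCJ} Bhattacharya, B. B., Chatterjee, A. and Janson, S. (2023) Fluctuations of subgraph counts in graphon based random graphs. \textit{Combinatorics, Probability and Computing}, \textbf{32}, 428--464.
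\bibitem[Borgs et al.(2012)]{BCLSV} Borgs, C., Chayes, J. T., Lov\'asz, L., S\'os, V. T. and Vesztergombi, K. (2012) Convergent sequences of dense graphs II. Multiway cuts and statistical physics. \textit{Annals of Mathematics}, \textbf{176}, 151--219.
\bibitem[Cl\'emen\c{c}on(2011)]{Cle} Cl\'emen\c{c}on, S. (2011) On $U$-processes and clustering performance. In \textit{Advances in Neural Information Processing Systems}, \textbf{24}.
\bibitem[Dembo et al.(2017)]{DMS} Dembo, A., Montanari, A. and Sen, S. (2017) Extremal cuts of sparse random graphs. \textit{The Annals of Probability}, \textbf{45}, 1190--1217.
\bibitem[Foster et al.(2019)]{FGKLMS} Foster, D. J., Greenberg, S., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2019) Hypothesis set stability and generalization. In \textit{Advances in Neural Information Processing Systems}, \textbf{32}.
\bibitem[Goldreich et al.(1998)]{GGR} Goldreich, O., Goldwasser, S. and Ron, D. (1998) Property testing and its connection to learning and approximation. \textit{Journal of the ACM}, \textbf{45}, 653--750.
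\bibitem[He(2026)]{He} He, S. (2026) Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.
\bibitem[Li et al.(2026)]{LXZ} Li, J., Xia, X. and Zhong, W. (2026) Biweighted Poisson subsampling for convoluted rank regression with massive data. arXiv:2606.08668.
\bibitem[Nolan and Pollard(1988)]{NP} Nolan, D. and Pollard, D. (1988) Functional limit theorems for $U$-processes. \textit{The Annals of Probability}, \textbf{16}, 1291--1298.
\bibitem[Sen(2018)]{Sen} Sen, S. (2018) Optimization on sparse random hypergraphs and spin glasses. \textit{Random Structures \& Algorithms}, \textbf{53}, 504--536.
\bibitem[Shapiro(1991)]{Sha} Shapiro, A. (1991) Asymptotic analysis of stochastic programs. \textit{Annals of Operations Research}, \textbf{30}, 169--186.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996) \textit{Weak Convergence and Empirical Processes}. Springer, New York.
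\bibitem[Wang et al.(2018)]{WZM} Wang, H., Zhu, R. and Ma, P. (2018) Optimal subsampling for large sample logistic regression. \textit{Journal of the American Statistical Association}, \textbf{113}, 829--844.
\bibitem[Wang et al.(2026)]{WHPZ} Wang, X., Huo, Y., Peng, L. and Zou, C. (2026) Learning U-statistics with active inference. arXiv:2605.11638.
\end{thebibliography}
\end{document}
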